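# Flow networks in general-sum games with cycles: a dichotomy for backup rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial flow networks (AFlowNets) have a unique equilibrium on every game tree. We determine which methods of this kind remain well posed when states can repeat. We consider all continuous backup rules on vectors of player values that commute with reward shifts and enlarge values by at most an additive constant. A family of such rules has a unique stationary solution in every finite discounted stochastic game if and only if one linear change of coordinates turns it into a triangular system of monotone scalar backups. In that case value iteration converges. In every other case value iteration can oscillate, and finding an approximate solution is PPAD-hard at some constant discount and accuracy. Two-player AFlowNets fall on the tractable side. We also treat undiscounted AFlowNets with terminal rewards, on finite graphs where every state can reach a terminal state. With two players and no chance, the equilibrium is unique and can be approximated in polynomial time. With chance or a third player, approximate solution is PPAD-complete.

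## 1 Introduction

Generative flow networks (GFlowNets; Bengio et al., 2021) learn a sampling policy by enforcing local constraints between the flow at a state and the flows at its children. Jiralerspong et al. (2024) extended these constraints to stochastic environments and to games. Their AFlowNets have exactly one equilibrium, for any number of players and any positive rewards. The target of training is therefore unambiguous, even off-policy. They close by suggesting that their constructions belong to a wider class of flow networks, defined by other ways of aggregating over children.

On a tree, however, backward induction gives every aggregation rule a unique solution. Uniqueness becomes a substantive property when positions can recur and policies must be stationary. This is also the setting in which general-sum multi-agent reinforcement learning (RL) has struggled. A few multi-agent versions of value iteration converge, others cycle, and stationary Nash equilibria are PPAD-hard to approximate. To our knowledge, no criterion was known that separates the rules that work from those that do not.

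We give such a criterion. It is suggested by Proposition 3 of Jiralerspong et al.: with two players, the product of the flows is itself a flow. One linear combination of the log-flows can thus be computed on its own, and what remains turns out to be a monotone scalar equation. We call this structure a *cascade*. Within a broad class of rules, it is the only way to be well posed in all games.

Our results are the following.

1. We prove a dichotomy for continuous, shift-equivariant backup rules with a growth bound (§3.1). Cascades have unique solutions in all finite discounted games, and value iteration finds them. Every other family admits multiple solutions and oscillation, and is PPAD-hard.
2. We classify turn-based quantal response rules with entropic risk attitudes and at least two players (§3.2). The cascades form a one-parameter family that contains the two-player AFlowNet.
3. We settle the complexity of the undiscounted, branch-adjusted AFlowNet constraints on finite graphs where termination is always reachable (§3.3). Two players without chance take polynomial time. Adding chance or a third player gives a PPAD-complete problem.

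## 2 Background

### 2.1 AFlowNets in tree-shaped environments

**Setting.** A game has a finite state set $\mathcal S$ with terminal states $\mathcal X$. A nonterminal state $s$ has children $\mathrm{Ch}(s)$. It belongs either to one of $d$ players ($s\in\mathcal S_j$) or to the environment ($s\in\mathcal S_{\rm env}$), which moves by a fixed distribution $P_{\rm env}$. Player $i$ has a reward $R_i:\mathcal X\to\mathbb R_{>0}$ and a flow $F_i:\mathcal S\to\mathbb R_{>0}$, and moves with probability $P_i(s'\mid s)\propto F_i(s')$.

After the branching factors are absorbed into the flows, the branch-adjusted constraints of Jiralerspong et al. read

$$
F_i(s)=\begin{cases}
|\mathrm{Ch}(s)|^{-1}\sum_{s'\in\mathrm{Ch}(s)}F_i(s') & s\in\mathcal S_i,\\
\mathbb E_{s'\sim P_j(\cdot\mid s)}F_i(s') & s\in\mathcal S_j,\ j\neq i,\\
\mathbb E_{s'\sim P_{\rm env}(\cdot\mid s)}F_i(s') & s\in\mathcal S_{\rm env},\\
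R_i(s)& s\in\mathcal X.
\end{cases}\tag{1}
$$

In this form they make sense on any directed graph.

**The product flow.** With two players and no environment states, $\Phi=F_1F_2$ satisfies

$$
\Phi(s)=|\mathrm{Ch}(s)|^{-1}\sum_{s'\in\mathrm{Ch}(s)}\Phi(s')\tag{2}
$$

at the states of both players. This follows by multiplying the first two lines of (1).

### 2.2 Past approaches to games with cycles

Littman and Szepesvári (1996) showed that discounted value iteration converges whenever the backup is non-expansive. Friend-or-foe Q-learning (Littman, 2001) and Coco-Q (Sodomka et al., 2013) obtain convergence in general-sum games by splitting the problem into independent scalar equations of that kind. Risk-averse quantal response equilibria are tractable under conditions on the players' parameters (Mazumdar et al., 2025), with further conditions in the infinite-horizon case (Zhang and Mazumdar, 2025).

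The negative results concern particular rules. The Boltzmann backup can have several fixed points (Asadi and Littman, 2017), and equilibrium-based value iteration can cycle (Zinkevich et al., 2005). Approximate stationary Nash equilibria of turn-based stochastic games are PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023; see also Hansen and Nie, 2025).

## 3 Method: Flow networks with general backups

All proofs are in Appendix A.

### 3.1 Backup rules and cascades

We work with values $V(s)\in\mathbb R^d$, which play the role of log-flows. Fix any norm $|\cdot|$ on $\mathbb R^d$. For tuples and tables of vectors, $|\cdot|$ denotes the largest norm of an entry.

A *backup rule* is a continuous map $T:(\mathbb R^d)^k\to\mathbb R^d$ with two properties.

- **B1.** *Shift equivariance:* $T(v_1+c,\dots,v_k+c)=T(v)+c$ for all $c\in\mathbb R^d$.
- **B2.** *Bounded growth:* $|T(v)|\le |v|+C_T$ for some constant $C_T$.

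For flows, B1 says that each player's unit of reward is arbitrary. B2 holds, for example, when each player's value lies between its smallest and largest action values. A *library* $\mathcal T$ is a nonempty set of rules, possibly of different arities.

A *network* over $\mathcal T$ has a finite state set and a discount $\gamma\in(0,1)$. Each nonterminal state $s$ has a rule $T_s$. Each argument $a$ of that rule has a reward $r(s,a)\in\mathbb R^d$ and a transition distribution $p(\cdot\mid s,a)$. Arguments may represent joint actions, so simultaneous moves are included. With $V=0$ on terminal states, define

$$
(\mathcal BV)(s)=T_s\Big(\big(r(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot\mid s,a)}V(s')\big)_{a}\Big).
$$

A *solution* satisfies $V=\mathcal BV$, and an *$\varepsilon$-solution* satisfies $|V-\mathcal BV|\le\varepsilon$. By B2, $\mathcal B$ preserves the ball of radius $(|r|+\max_sC_{T_s})/(1-\gamma)$. Brouwer's theorem therefore gives a solution.

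**Definition.** A library is a *cascade* if there is a basis $w_1,\dots,w_d$ of linear functionals on $\mathbb R^d$ such that, for every rule $T$ and every $i$:

- $w_iT(v)$ depends only on the numbers $w_jv_a$ with $j\le i$;
- as a function of these numbers, it is nondecreasing in each $w_iv_a$.

A library is *efficient* if it is finite, each rule can be evaluated in time polynomial in the input length and the number of output bits, and its Lipschitz constant on a ball is polynomially bounded in the radius. In complexity statements all input data are rational.

**Theorem 1.** *For every library of backup rules, the following are equivalent.*

- *(a) Every network has exactly one solution.*
- *(b) In every network, value iteration $V\leftarrow\mathcal BV$ converges from every initial table.*
- *(c) The library is a cascade.*

*For an efficient cascade, the solution can be computed to distance $\varepsilon$ in time polynomial in the input size, $1/(1-\gamma)$ and $\log(1/\varepsilon)$.*

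*For a library that is not a cascade, there are constants $\gamma<1$ and $\varepsilon>0$ such that finding an $\varepsilon$-solution at discount $\gamma$ is PPAD-hard, even with rewards bounded by a constant. If the library is efficient, this problem is PPAD-complete.*

For the hard direction, we study the derivatives that small networks can realize. Either they are simultaneously triangular with diagonal entries in $[0,1]$, or some network amplifies perturbations. In the second case, B2 and Liouville's theorem let us confine the amplification to one real direction. Iterating the amplifier produces a bounded nonlinear function, from which we build logic gates.

The theorem has content even for one agent. The Boltzmann backup $\sum_av_ae^{v_a}/\sum_ae^{v_a}$ is not monotone. Finding its approximate fixed points in a Markov decision process is therefore PPAD-complete.

### 3.2 AFlowNets among quantal response agents

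Let $\beta_{ij}\in\mathbb R$ describe the risk attitude of player $i$ toward the moves of player $j$, with $j=0$ denoting the environment. When player $j$ chooses among $k$ actions, put $\pi_a\propto e^{v_{a,j}}$ and

$$
T^j_j(v)=\log\frac1k\sum_ae^{v_{a,j}},\qquad
T^j_i(v)=\frac1{\beta_{ij}}\log\sum_a\pi_ae^{\beta_{ij}v_{a,i}}\quad(i\ne j).\tag{3}
$$

For $\beta_{ij}=0$, the second expression means $\sum_a\pi_av_{a,i}$. The environment rule $T^0$ uses the second expression for every player, with $\pi$ uniform. Unequal temperatures can be absorbed by rescaling each player's rewards.

The choice $\beta\equiv0$ gives entropy-regularized Nash equilibrium, and negative values give risk-averse quantal response. The choice $\beta\equiv1$ gives the logarithm of (1). All these rules satisfy B1 and B2 in the maximum norm.

**Proposition 2.** *Let $d\ge2$, and take the rules $T^0,\dots,T^d$ in any set of arities that includes $k=2$. This library is a cascade if and only if*

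$$
d=2,\qquad \beta_{12}\beta_{21}=1,\qquad \beta_{10}=\beta_{20}=0 .
$$

If both players have the same attitude toward each other, just two choices remain: the AFlowNet, with $\beta_{12}=\beta_{21}=1$, and its risk-averse mirror image, with $\beta_{12}=\beta_{21}=-1$. Both are well posed for all general-sum rewards and all discounts.

**Stochastic environments.** Combining two AFlowNet players with expected *flows* at environment states gives $\beta_{10}=\beta_{20}=1$, which is PPAD-hard. Taking expected *log-flows* at those states restores uniqueness and convergence.

**Beyond non-expansion.** A smooth library that is non-expansive for some norm on $\mathbb R^d$ splits into $d$ independent scalar backups. The general-sum AFlowNet does not split, so it is non-expansive for no such norm (§A.5).

### 3.3 Branch-adjusted AFlowNets without discounting

We return to (1), with terminal rewards only and no discount. Play may now last exponentially long in the number of states. Here an *$\varepsilon$-solution* satisfies each constraint up to a factor $e^{\pm\varepsilon}$, with each $F_i$ lying in $[\min R_i,\max R_i]$. Put $\lambda=\max_{i,x}|\log R_i(x)|$.

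**Proposition 3.** *Consider (1) on finite directed graphs in which every state can reach a terminal state.*

- *(a) With two players and no environment states, there is exactly one positive solution. For $\varepsilon\le1/4$, it can be found to relative error $\varepsilon$ by solving $O(1+\lambda+\log\log(1/\varepsilon))$ linear systems on the graph. The total time is polynomial in the input size and $\log(1/\varepsilon)$.*
- *(b) With two players and environment states, or with three players and none, there can be several solutions. For some constant $\varepsilon>0$, finding an $\varepsilon$-solution is PPAD-complete, even with rewards from a fixed finite set.*

The number of linear systems in (a) depends on neither the size of the graph nor the length of play.

## 4 Related work

**Flow networks beyond trees.** Brunswic et al. (2024) develop single-agent GFlowNets on graphs with cycles. Artman et al. (2026) extend AFlowNets to incomplete information, which we do not consider.

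**Convergent backups.** For scalar shift-equivariant maps, monotonicity is equivalent to non-expansiveness (Crandall and Tartar, 1980). The easy direction of Theorem 1 applies this fact one coordinate at a time. Coco-Q is the closest earlier example of a cascade, with basis $V_1+V_2$, $V_1-V_2$. Our main contribution is the converse, together with hardness for every library that fails the criterion.

**Proof techniques.** Classifying libraries by the gadgets they can express follows the tradition of Schaefer (1978). We reduce from Pure-Circuit (Deligkas et al., 2022) and use universal approximation (Leshno et al., 1993). The extreme-point argument in Lemma 4 is familiar from the structure theory of Banach spaces (Alfsen and Effros, 1972). Lemma 6 adapts Poincaré's linearization at a repelling fixed point. The iteration in Proposition 3(a) is the Newton method of Pollatschek and Avi-Itzhak (1969), analyzed with discrete versions of BMO martingale estimates (Kazamaki, 1994).

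## 5 Discussion

Theorem 1 gives a test that can be applied to a proposed multi-agent backup before any training. For smooth rules, one checks whether all Jacobian blocks are triangular in a common basis with nonnegative diagonal. The product flow is what makes two-player AFlowNets pass.

The theorem concerns tabular solutions and worst-case games with unrestricted reward vectors. A hard library can still be tractable for zero-sum rewards or small discounts. Discontinuous equilibrium selections, such as those used in Nash Q-learning, fall outside its assumptions. It remains open to find the critical discount of a given library and to extend the classification to partial observation.

## References

- Alfsen, Effros (1972). Structure in real Banach spaces. *Annals of Mathematics*.
- Artman, Di, Perkins (2026). IFlowNets: Extending generative samplers to learn strategies in incomplete information games. arXiv:2608.05422.
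- Asadi, Littman (2017). An alternative softmax operator for reinforcement learning. *ICML*.
- Bengio, Jain, Korablyov, Precup, Bengio (2021). Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*.
- Brunswic et al. (2024). A theory of non-acyclic generative flow networks. *AAAI*.
- Crandall, Tartar (1980). Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*.
- Daskalakis, Golowich, Zhang (2023). The complexity of Markov equilibrium in stochastic games. *COLT*. arXiv:2204.03991.
- Deligkas, Fearnley, Hollender, Melissourgos (2022). Pure-Circuit: Strong inapproximability for PPAD. *FOCS*.
- Etessami, Yannakakis (2010). On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*.
- Hansen, Nie (2025). On the complexity of stationary Nash equilibria in discounted perfect information stochastic games. arXiv:2510.11550.
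- Jin, Muthukumar, Sidford (2023). The complexity of infinite-horizon general-sum stochastic games. *ITCS*. arXiv:2204.04186.
- Jiralerspong, Sun, Vucetic, Zhang, Bengio, Gidel, Whitammer (2024). Expected flow networks in stochastic environments and two-player zero-sum games. *ICLR*. arXiv:2310.02779.
- Kazamaki (1994). *Continuous Exponential Martingales and BMO*. Springer.
- Leshno, Lin, Pinkus, Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*.
- Littman (2001). Friend-or-foe Q-learning in general-sum games. *ICML*.
- Littman, Szepesvári (1996). A generalized reinforcement-learning model: Convergence and applications. *ICML*.
- Mazumdar, Panaganti, Shi (2025). Tractable multi-agent reinforcement learning through behavioral economics. *ICLR*.
- Pollatschek, Avi-Itzhak (1969). Algorithms for stochastic games with geometrical interpretation. *Management Science*.
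- Schaefer (1978). The complexity of satisfiability problems. *STOC*.
- Sodomka, Hilliard, Littman, Greenwald (2013). Coco-Q: Learning in stochastic games with side payments. *ICML*.
- Zhang, Mazumdar (2025). Convergent Q-learning for infinite-horizon general-sum Markov games through behavioral economics. Preprint.
- Zinkevich, Greenwald, Littman (2005). Cyclic equilibria in Markov games. *NeurIPS*.

## A Proofs

Theorem 1 is proved in §A.1–A.4.

### A.1 Cascades are well posed

Assume (c), and use the coordinates $w_1,\dots,w_d$. The $i$-th component of a rule is nondecreasing in the $i$-th coordinates of its arguments. By B1 it commutes with adding a constant to all of them. It is therefore 1-Lipschitz in those coordinates for the maximum norm.

Let $V^*$ be any solution, $V_t=\mathcal B^tV_0$, and $e_i(t)=\max_s|w_i(V_t-V^*)(s)|$. Changing first the $i$-th coordinates and then the earlier ones gives

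$$
e_i(t+1)\le\gamma e_i(t)+\omega\Big(\sum_{j<i}e_j(t)\Big).
$$

Here $\omega$ is a modulus of continuity of the rules at the finitely many arguments they receive at $V^*$. Induction on $i$ shows that $e_i(t)\to0$. Since $V^*$ was an arbitrary solution, (a) and (b) follow.

For an efficient library, start at $V_0=0$. The iterates and $V^*$ lie in the invariant ball, so we may take $\omega(x)=Lx$ with $\log L$ polynomial in the input size. The error recursion is then linear, with matrix $\gamma I+LN$, where $N$ is strictly triangular with entries in $\{0,1\}$. Since $N^d=0$, a run of $t\ge d$ steps multiplies the initial error by at most $\gamma^{t-d}(1+dLt)^d$. Each rounding error is multiplied by at most $(1+dLt)^d$. This gives the stated running time.

### A.2 The derivatives of small networks

From here through §A.4, suppose that $\mathcal T$ is not a cascade.

**Smoothing.** Let $\mathcal T^\infty$ consist of the convolutions of the rules with smooth probability densities supported in the unit ball. These are smooth rules satisfying B1, and B2 with constant $C_T+1$. Each rule of $\mathcal T$ is a pointwise limit of rules in $\mathcal T^\infty$. The cascade conditions for a fixed basis pass to limits, so $\mathcal T^\infty$ is not a cascade.

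**Terms.** A *term* is an expression built from variables in $\mathbb R^d$ and the constant $0$ by three operations: applying a rule of $\mathcal T^\infty$, adding a constant vector, and taking a convex combination. In particular, a term can be multiplied by any scalar in $[0,1]$. By B2, every term satisfies

$$
|g(x)|\le|x|+C_g.\tag{4}
$$

**Derivatives.** The derivative of a rule at a point is a tuple $(A_1,\dots,A_k)$ of $d\times d$ matrices, and B1 gives $\sum_aA_a=I$. Let $\mathcal M$ be the smallest convex set of matrices that contains $0$ and $I$ and is closed under $(M_a)_a\mapsto\sum_aA_aM_a$ for every such tuple. It has two properties.

- Every $M\in\mathcal M$ equals $Dg(0)$ for a one-variable term with $g(0)=0$. For the inductive step, use $g=T((v_a+g_a)_a)-T(v)$.
- For $M,N,N'\in\mathcal M$,
$$MN+(I-M)N'\in\mathcal M.\tag{5}$$
Indeed, for fixed $N,N'$, the set of matrices $M$ satisfying (5) has all the closure properties that define $\mathcal M$.

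By (5), $\mathcal M$ is closed under products and under $M\mapsto I-M$. Its linear span $\mathcal A$ is thus an algebra. It contains every block $A_a$, and hence the derivative of every one-variable term at every point.

Let
$$
\mathcal I=\{N:\ tN\in\overline{\mathcal M}\text{ for all }t\ge0\}
$$
be the recession cone of $\overline{\mathcal M}$. Since $\overline{\mathcal M}=I-\overline{\mathcal M}$, this cone is a linear subspace. It is stable under multiplication by $\mathcal M$ on both sides, so it is an ideal of $\mathcal A$. Moreover,
$$
\overline{\mathcal M}=\mathcal I+(\overline{\mathcal M}\cap\mathcal I^\perp),
$$
and the second summand is compact because its recession cone is trivial.

We use twice the fact that *an ideal $\mathcal N$ of nilpotent elements annihilates every irreducible module*. Otherwise some $\mathcal Nx$ would be the whole module, giving $Nx=x\ne0$ for a nilpotent $N$.

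**Lemma 4.** *The ideal $\mathcal I$ contains a matrix that is not nilpotent.*

*Proof.* Suppose not. Take a maximal chain $\mathbb R^d=E_0\supsetneq\dots\supsetneq E_m=0$ of $\mathcal A$-invariant subspaces. The ideal $\mathcal I$ annihilates each quotient $Q=E_{i-1}/E_i$, so $\mathcal M$ acts on $Q$ as a bounded set.

Fix $x_0\in Q\setminus\{0\}$ and put $K=\{(2N-I)x_0:N\in\mathcal M\}$. This set is bounded and symmetric, and it spans $\mathcal Ax_0=Q$. Hence $\|y\|=\sup_{x\in K}y(x)$ is a norm on $Q^*$. By (5), $MK+(I-M)K\subseteq K$, so
$$
\|yM\|+\|y(I-M)\|\le\|y\|\qquad(M\in\mathcal M).
$$

Let $y$ be an extreme point of the unit ball. In the decomposition $y=yM+y(I-M)$, the norms of the summands add to one. Extremality forces $yM=\alpha y$ with $\alpha\in[0,1]$. Thus $\ker y$ is invariant. By irreducibility $\dim Q=1$, and every $M\in\mathcal M$ acts on $Q$ by a scalar in $[0,1]$.

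It follows that $m=d$. Choose $w_i$ to vanish on $E_i$ but not on $E_{i-1}$. In these coordinates, every Jacobian block of every rule is lower triangular with nonnegative diagonal. Then $\mathcal T^\infty$ is a cascade, a contradiction. ∎

**Lemma 5.** *The ideal $\mathcal I$ contains a projection of rank one.*

*Proof.* For any matrix, the projection onto its invertible part along its nilpotent part is a polynomial in the matrix without constant term. By Lemma 4, $\mathcal I$ therefore contains a nonzero projection. Choose one, $\Pi$, of least rank, and let $E$ be its range. The algebra $\mathcal A'=\Pi\mathcal A\Pi$ lies in $\mathcal I$. By minimality, each of its elements is nilpotent or invertible on $E$.

Choose a term $g$ with $g(0)=0$ and $Dg(0)$ within operator distance 1 of $3|\Pi|\,\Pi$. Put $\phi=\Pi g|_E$. All derivatives $D\phi(x)$ lie in $\mathcal A'$, and for $x\in E$,
$$
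|\phi(x)|\le|\Pi|(|x|+C_g),\qquad |D\phi(0)x|\ge2|\Pi||x|.
$$
Hence $\phi$ is not linear on any nonzero subspace. We show that this is impossible if $\dim E\ge2$.

*Case 1: $E$ is reducible under $\mathcal A'$.* Let $E'\ne E$ be a minimal nonzero invariant subspace. The ideal $\mathcal N=\{A\in\mathcal A':AE\subseteq E'\}$ consists of noninvertible, hence nilpotent, elements. So it annihilates $E'$.

Every $D\phi(x)$ preserves $E'$. Therefore $\phi(x+y)-\phi(y)\in E'$ for all $x\in E'$ and $y\in E$. Differentiating in $y$ at $0$ gives $D\phi(x)-D\phi(0)\in\mathcal N$. The restriction of $\phi$ to $E'$ thus has constant derivative and is linear, a contradiction.

*Case 2: $E$ is irreducible.* By Schur's lemma, the commutant of $\mathcal A'$ is a finite-dimensional real division algebra. If it is $\mathbb R$, the density theorem gives $\mathcal A'=\mathrm{End}(E)$. This contains a projection of rank one, contradicting minimality.

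Otherwise the commutant contains $J$ with $J^2=-I$. Then $\phi$ is holomorphic for the complex structure $J$. It has at most linear growth and vanishes at $0$, so it is linear by Liouville's theorem. This is again a contradiction. ∎

### A.3 From an amplifier to gates

Take a term that vanishes at $0$ and whose derivative there is close to $4\Pi$, with $\Pi$ of rank one. Let $f$ be half of this term. Then $M=Df(0)$ has an algebraically simple eigenvalue $\mu>1$ that strictly dominates the others in modulus. Hence
$$
\mu^{-n}M^n\to u\ell
$$
for a vector $u$ and a functional $\ell$ with $\ell(u)=1$. For each $t\ge0$ we have $t\mu^{-n}M^n\in\mathcal M$ for large $n$, so $u\ell\in\mathcal I$. By (4), there is a constant $C$ such that the iterates of $f$ satisfy

$$
|f^n(x)|\le2^{-n}|x|+C.\tag{6}
$$

**Lemma 6.** *A subsequence of $\Psi_n(x)=f^n(\mu^{-n}x)$ converges locally uniformly to a map $\Psi$ with $|\Psi|\le C$ and $\Psi(x)=u\ell(x)+O(|x|^2)$.*

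*Proof.* Use a norm in which $\|M\|=\mu$. Near $0$ we have $\|Df(y)-M\|\le c\|y\|$. We claim that, on a small ball independent of $n$, the derivative of $x\mapsto f^j(\mu^{-n}x)$ has norm at most $2\mu^{j-n}$ for all $j\le n$.

Suppose this holds for all indices $i<j$. Then $\|f^i(\mu^{-n}x)\|\le2\mu^{i-n}\|x\|$ for those indices. The chain rule bounds the derivative at index $j$ by
$$
\mu^{j-n}\prod_{i<j}\big(1+2c\mu^{i-n-1}\|x\|\big)\le\mu^{j-n}e^{c'\|x\|},
$$
where $c'$ is independent of $j$ and $n$. This proves the claim on a small enough ball. Expanding the same product gives $\|D\Psi_n(x)-\mu^{-n}M^n\|\le e^{c'\|x\|}-1$ there.

The identity $\Psi_n(x)=f^j(\Psi_{n-j}(\mu^{-j}x))$, with $j$ fixed, shows that the $\Psi_n$ are uniformly Lipschitz on every ball. Arzelà–Ascoli gives the subsequence. The derivative estimate gives the expansion at $0$, and (6) gives the bound. ∎

**Lemma 7.** *Let $\varphi_1,\dots,\varphi_m:\mathbb R^2\to[0,1]$ be continuous. There are $b,\eta>0$, a linear functional $z$ that takes the value 1 somewhere on $\{|x|\le b\}$, and terms $G_1,\dots,G_m$, each half of another term, with the following property. Whenever $|y-G_j(x,x')|\le\eta$:*

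- *(i) $|y|\le\frac12\max(|x|,|x'|)+\frac b2$;*
- *(ii) if $|x|,|x'|\le b$, then $|z(y)-\varphi_j(z(x),z(x'))|\le\frac14$.*

*Proof.* Put $\delta_n=\mu^{-n}$, along the subsequence of Lemma 6. Let $\mathcal C_0$ be the set of locally uniform limits of $\delta_n^{-1}g_n(\delta_n\,\cdot)$, where the $g_n$ are terms satisfying (4) with a common constant. Let $\mathcal C$ be the closure of $\mathcal C_0$ under locally uniform convergence. Both sets are closed under composition.

The set $\mathcal C_0$ contains translations, convex combinations and all matrices in $\mathcal M$. It also contains $\Psi$, by taking $g_n=\delta_nf^n$. Since $u\ell\in\mathcal I$, the set $\mathcal C$ contains $tu\ell$ for every real $t$. With $\psi(t)=\ell\Psi(tu)$, it therefore contains all finite sums
$$
(x,x')\mapsto u\sum_ic_i\,\psi\big(a_i\ell(x)+a_i'\ell(x')+b_i\big).
$$

The function $\psi$ is continuous, bounded and nonconstant, so it is not a polynomial. Leshno et al. (1993) show that, for any continuous nonpolynomial $\psi$, the functions $\psi(a\cdot t+b)$ span a dense subspace of $C(\mathbb R^2)$ for locally uniform convergence. Hence $\mathcal C$ contains $u\,\varphi(\ell x,\ell x')$ for every continuous $\varphi$.

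Fix $\kappa>0$ with $|\psi(\kappa t)/\kappa-t|\le1/16$ on $[0,1]$. Then fix $B\ge\max(2C+4,\kappa|u|)$. Choose $H_j\in\mathcal C_0$ that is close to $\kappa u\,\varphi_j(\ell x/\kappa,\ell x'/\kappa)$ on the ball of radius $B$, and let $g_{j,n}$ be its defining terms. For a large $n$, put
$$
\delta=\delta_n,\qquad G_j=\delta\, f^n\circ g_{j,n},\qquad b=B\delta,\qquad z=\ell/(\kappa\delta).
$$
We may assume $\delta\le1/2$, so $G_j$ is half of a term. Also $z(\kappa\delta u)=1$ and $|\kappa\delta u|\le b$.

As $n$ grows, $\delta^{-1}G_j(\delta\,\cdot)=\Psi_n\circ\delta^{-1}g_{j,n}(\delta\,\cdot)$ tends to $\Psi\circ H_j$. So for $H_j$ close enough and $n$ large, (ii) holds for $y=G_j(x,x')$ with error $1/8$. By (6) and the common constant in (4), for large $n$ and all inputs,
$$
|G_j(x,x')|\le\tfrac12\max(|x|,|x'|)+(C+1)\delta .
$$
Finally, choose $\eta\le\delta$ so small that a perturbation of norm $\eta$ changes $z$ by at most $1/8$. Both claims follow. ∎

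### A.4 Hardness, multiple solutions and oscillation

**Turning terms into networks.** Consider a finite system with one equation $x_i=G_{j(i)}(x_{i'},x_{i''})$ for each variable. We build a network over the original library $\mathcal T$.

First replace each smoothed rule by a Riemann sum, that is, a finite convex combination of translates $T(\cdot+c)$ with $|c|\le1$. These sums converge locally uniformly and satisfy B2 with constant $C_T+1$.

Next make each node of each term a state. A variable points to the root state of its own equation, and the constant $0$ is a terminal state. A translation or convex combination uses any rule $T$ with identical actions. Since $T(q,\dots,q)=q+T(0)$, the reward can cancel $T(0)$. Insert identity states so that, within a term, all paths from the root to a leaf have equal length. Round all rewards and probabilities to rationals, keeping the outer factor $1/2$ exact.

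The depths and additive constants stay bounded as these approximations improve. Consider any $\varepsilon$-solution with $\varepsilon\le1$, and let $N$ be the largest norm of a root value. By B2 and the outer factor $1/2$, we have $N\le N/2+C^*$, where $C^*$ depends only on the terms and the rules used. Thus $N\le2C^*$.

Now choose the Riemann sums fine enough, then the rounding fine enough, a rational $\gamma$ close enough to 1, and $\varepsilon$ small enough. By uniform continuity, on inputs of norm at most $\max(b,2C^*)$, each gadget computes its term within $\eta$, even with an error of $\varepsilon$ at every state. None of these choices depends on the system of equations.

Every $\varepsilon$-solution therefore satisfies all the equations within $\eta$. Lemma 7(i) then gives $N\le b$, so Lemma 7(ii) applies to every equation.

**Hardness.** Pure-Circuit asks for an assignment of values in $\{0,1,\bot\}$ to variables, each of which is the output of exactly one gate. There are two gate types.

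- NOR outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- PURIFY has one input and two outputs, at least one of which must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2022).

Read a vector $x$ as 0 if $z(x)\le1/4$, as 1 if $z(x)\ge3/4$, and as $\bot$ otherwise. Let $h_{a,a'}$ be 0 below $a$, 1 above $a'$, and linear in between. Put $h=h_{1/4,3/4}$. Apply Lemma 7 with $1-h(\max(t,t'))$ for NOR, and with $h_{1/4,1/2}(t)$ and $h_{1/2,3/4}(t)$ for the two outputs of PURIFY. By (ii), every $\varepsilon$-solution decodes to a valid assignment. The gadgets are fixed, so the reduction runs in polynomial time and uses bounded rewards.

**Membership.** Let the library be efficient and $\gamma$ fixed. Take a rational polytope sufficiently close to the unit ball of $\mathbb R^d$. By B2, $\mathcal B$ preserves the set of tables with entries in a large multiple of this polytope. Approximate Brouwer fixed points of polynomially computable, polynomially continuous maps on such a domain lie in PPAD (Etessami and Yannakakis, 2010).

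**Failure of (a) and (b).** The sets
$$
K_0=\{|x|\le b,\ z(x)\le\tfrac14\},\qquad K_1=\{|x|\le b,\ z(x)\ge\tfrac34\}
$$
are disjoint, nonempty, compact and convex. Feed the output of one gadget back to its input.

With $\varphi=h$, the map computed by the gadget preserves both sets. By Brouwer's theorem it has a fixed point in each, so the network has two solutions.

With $\varphi=1-h$, the map sends each set into the other. If the gadget has depth $L$, then $L$ steps of value iteration apply exactly this map to the root value. Value iteration started with the root value in $K_0$ therefore does not converge. This completes the proof of Theorem 1. ∎

### A.5 Proof of Proposition 2

Suppose that $w\ne0$ is a vector such that $w\cdot T(v)$ depends only on the numbers $w\cdot v_a$, for every rule $T$. The first functional of a cascade has this property. Write $w_i$ for the entries of $w$.

The Hessian at $0$ of $x\mapsto w\cdot T^j(x,-x)$ must equal $c_jww^\top$ for a scalar $c_j$. For $j\ge1$ and $i\ne j$, expansion of (3) gives
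$$
T^j_j(x,-x)=\tfrac12x_j^2+O(|x|^4),\qquad T^j_i(x,-x)=x_ix_j+\tfrac12\beta_{ij}x_i^2+O(|x|^4).
$$
Row $j$ of the Hessian is thus $w$, so $c_jw_j=1$. In particular, every entry of $w$ is nonzero.

For distinct $i,i',j$, the $(i,i')$ entry of the Hessian is zero, whereas $c_jw_iw_{i'}\ne0$. Hence $d=2$. The $(i,i)$ entry gives $\beta_{ij}=w_i/w_j$, so $\beta_{12}\beta_{21}=1$. For $T^0$ the Hessian is $\mathrm{diag}(w_i\beta_{i0})$, which is a multiple of $ww^\top$ only if it vanishes.

Conversely, let $\beta_{21}=\beta$, $\beta_{12}=1/\beta$ and $\beta_{10}=\beta_{20}=0$. Use the coordinates $S=V_1+\beta V_2$ and $V_1$, and let $\langle\cdot\rangle$ denote the mean over actions. The rules become
$$
T^1:\quad S=\log\langle e^{S_a}\rangle,\qquad V_1=\log\langle e^{v_{a,1}}\rangle,
$$
$$
T^2:\quad S=\beta\log\langle e^{S_a/\beta}\rangle,\qquad V_1=S-\beta\log\langle e^{(S_a-v_{a,1})/\beta}\rangle,
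$$
and $T^0$ averages both coordinates. For either sign of $\beta$, this is a cascade. ∎

**The claim about non-expansion.** If smooth rules are non-expansive for a norm on $\mathbb R^d$, their Jacobians satisfy $\sum_a\|yA_a\|\le\|y\|$ in the dual norm. As in Lemma 4, every extreme point $y$ of the dual unit ball is then a left eigenvector of every block. So $yT(v)$ depends only on the numbers $yv_a$, and such functionals span the dual space. For the AFlowNet, the calculation above shows that they are all multiples of $V_1+V_2$.

### A.6 Proof of Proposition 3

**Part (a).** The linear system (2), with $\Phi=R_1R_2$ on $\mathcal X$, has a unique solution, which is positive. Put $V=\log F_1$ and $F_2=\Phi/F_1$. Then (1) is equivalent to $V=\log R_1$ on $\mathcal X$ together with
$$
V(s)=\mathcal HV(s):=\sigma_s\log\sum_{s'\in\mathrm{Ch}(s)}q(s'\mid s)e^{\sigma_sV(s')}\qquad(s\notin\mathcal X).
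$$
On $\mathcal S_1$, we have $\sigma_s=1$ and $q$ is uniform. On $\mathcal S_2$, we have $\sigma_s=-1$ and $q(s'\mid s)\propto\Phi(s')$.

The map $\mathcal H$ commutes with adding constants and is strictly increasing in each child. A maximum of the difference of two solutions therefore propagates to all children, and eventually to $\mathcal X$. This proves uniqueness.

For a table $W$, put $\rho=\mathcal HW-W$ and $P(s'\mid s)\propto q(s'\mid s)e^{\sigma_sW(s')}$. For a function $g$ on nonterminal states, define
$$
\|g\|_P=\max_s\ \mathbb E_P\Big[\sum_t|g(s_t)|\ \Big|\ s_0=s\Big],
$$
where the sum runs until termination.

Suppose $\|\rho\|_P\le\theta\le1/32$. Solve the linear system $D=\rho+PD$ with prescribed terminal values of absolute value at most $\theta$. Then $|D|\le2\theta$. We claim that the residual $\rho'$ and policy $P'$ of $W+D$ satisfy

$$
\|\rho'\|_{P'}\le16\theta^2.\tag{7}
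$$

Let $\nu(s)$ be the variance of $D(s')$ under $P(\cdot\mid s)$. Then
$$
P(D^2)-D^2=\nu+(D-\rho)^2-D^2\ge\nu-4\theta|\rho|.
$$
Summing along a trajectory and taking expectations gives $\|\nu\|_P\le5\theta^2$.

Put $y=\sigma_s(D(s')-PD(s))$. This variable is centered under $P(\cdot\mid s)$ and satisfies $|y|\le1$. We have $\rho'(s)=\sigma_s\log\mathbb E_Pe^y$ and $P'\propto Pe^y$. The bounds $e^y\le1+y+y^2$ and $y(e^y-1)\le2y^2$ give
$$
|\rho'(s)|\le\nu(s),\qquad \mathrm{KL}\big(P'(\cdot\mid s)\,\|\,P(\cdot\mid s)\big)\le2\nu(s).
$$

Let $Y=\sum_t\nu(s_t)$, from any starting state. Ordering the indices in $Y^k$ and using the Markov property gives Khasminskii's bound $\mathbb E_PY^k\le k!\,\|\nu\|_P^k$. Hence $\mathbb E_Pe^{3Y}\le(1-15\theta^2)^{-1}$. The Gibbs variational inequality and the chain rule for KL give
$$
3\,\mathbb E_{P'}Y\le2\,\mathbb E_{P'}Y+\log\mathbb E_Pe^{3Y}.
$$
The expectation $\mathbb E_{P'}Y$ is finite because the chain is absorbing. It is thus at most $-\log(1-15\theta^2)\le16\theta^2$, which proves (7).

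Start from $W=0$, for which $\rho=0$. Take $\lceil32\lambda\rceil$ steps with $\theta=1/32$, moving the terminal values in equal increments to $\log R_1$. Then continue with zero terminal increments. By (7), $16\theta$ is squared at each further step. The iterates converge to a solution, and an iterate with the final terminal values and residual norm at most $\theta$ lies within $4\theta$ of it. This proves existence and the iteration bound.

Throughout, $|W|=O(1+\lambda)$, and $\lambda$ is at most the input length. All positive transition probabilities are therefore at least $2^{-\mathrm{poly}}$, and expected termination times are at most $2^{\mathrm{poly}}$. The updates and residual norms are then $2^{\mathrm{poly}}$-Lipschitz in their data. Polynomially many bits suffice to keep (7), with 20 in place of 16, until the required accuracy is reached.

**Part (b).** We first use two players and environment states. All rewards lie in $(0,1]$, so all flows do too.

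*Ratio gates.* Given states $s_a$ with $x_a=F_1(s_a)$, fix constants $B_a>0$ and $y_a\in(0,1]$. For a small $t>0$, let an environment state $m_a$ move to $s_a$ with probability $tB_a$, and otherwise to a terminal state with rewards $(t^2,y_a)$. Let player 1 choose among the $m_a$. At player 1's state, as $t\to0$,
$$
F_2\to\frac{\sum_aB_ax_ay_a}{\sum_aB_ax_a}.\tag{8}
$$
The convergence is uniform when the $x_a$ are bounded away from zero. For arbitrary inputs, $F_2$ lies within $O(t)$ of $[\min_ay_a,\max_ay_a]$. Exchanging the players gives a gate that reads $F_2$ and writes $F_1$. A terminal state supplies the constant input 1.

*Rational functions.* For $a,a'>0$, the expressions
$$
\frac{\kappa(ax+a'x')+\kappa^2}{\kappa(ax+a'x')+1},\qquad\frac{\kappa x+\kappa^2x'}{\kappa x+x'}
$$
have the form (8). As $\kappa\to0$, they approximate $\kappa(ax+a'x')$ and $\kappa x/x'$ in relative error, uniformly on compact sets of positive inputs. Known scale factors are absorbed into the weights of the next gate. A one-input linear gate moves a value between the two players' flows.

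We can therefore approximate, on $[1/4,1]^2$ and up to a known factor, any function $\varphi$ built from positive constants, sums, products and quotients. A final gate writes $(\varphi+\frac12)/(\varphi+1)$ into $F_1$. For small $t$, its output lies in $[1/4,1]$ whatever its inputs are. So the inputs of every gadget lie in the range where the approximation is valid.

*Reduction.* Read $x\le5/8$ as 0, $x\ge7/8$ as 1, and anything else as $\bot$. For a large constant $N$, use
$$
\varphi=\big((4x/3)^N+(4x'/3)^N\big)^{-1}
$$
for NOR. Use $(16x/11)^N$ and $(16x/13)^N$ for the two outputs of PURIFY. The first of these outputs reads 1 when $x\ge3/4$, and the second reads 0 when $x\le3/4$. Both copy inputs that read 0 or 1.

The gate conditions hold with a strict margin. The gadgets are fixed and the flows lie in a fixed compact box. The conditions therefore survive rounding all data to dyadic rationals and allowing a small constant error $\varepsilon$. This proves PPAD-hardness.

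The right side of (1) preserves the box and is Lipschitz in logarithmic coordinates, which gives membership in PPAD. A gadget with $\varphi=(4x/3)^N$, fed back to itself, preserves both $F_1\in[1/4,5/8]$ and $F_1\in[7/8,1]$. It has a solution in each region by Brouwer's theorem.

Finally, implement each dyadic environment transition by fair binary choices, and give those choices to a third player with $R_3\equiv1$. Then $F_3\equiv1$, so this player moves uniformly. The same conclusions follow for three players without environment states. ∎
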